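# Sharp Worst-Case Essential Domains for Discrete Isotropic Total Variation and Hessian Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The essential domain of an operator is the set of pixels that must be read to evaluate it on a subdomain. For the energy densities of standard denoising models, it exceeds the subdomain by one layer of pixels. We ask how large it is for the operator that maps the data to the minimizer, when an error $\varepsilon$ is allowed at each pixel. We treat quadratic fidelity, the usual one-sided finite differences, and worst-case data. For isotropic total variation in two dimensions, the largest effect on a pixel of changing the data beyond distance $r$ has exact order $(\log r)^{-3/2}$. The order is $(\log r)^{-1/2}$ for the Hessian regularizer in two dimensions. For isotropic total variation in three dimensions, the effect does not tend to zero. For a fixed fidelity weight, the two planar models thus require a radius of $\exp(\Theta(\varepsilon^{-2/3}))$ and $\exp(\Theta(\varepsilon^{-2}))$ pixels. We deduce maximum-norm lower bounds for domain decomposition methods in which only adjacent subdomains communicate.

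## 1 Introduction

A large class of discrete denoising models can be written as

$$
\min_u\Big\{E(u):=\frac{\alpha}{2}\|u-f\|_2^2+\sum_{x\in\Omega}|Ku(x)|\Big\}. \tag{1.1}
$$

Here $f$ is the observed image on a pixel grid $\Omega$, $\alpha>0$ is a weight, $K$ is a difference operator, and $|\cdot|$ is the Euclidean norm. The forward gradient $K=\nabla^+$ gives the Rudin–Osher–Fatemi (ROF) model [12] in its standard isotropic discretization [1]. The discrete Hessian $K=\nabla^-\nabla^+$ gives a second order model of the type proposed in [8].

For large images, (1.1) is solved by domain decomposition methods (DDMs); see, e.g., [3, 10]. Park [10] based such a method on the *essential domain* $\mathrm{ed}_D(T)$ of an operator $T$. This is the smallest set of pixels whose values determine $T(u)$ on $D$. When $T$ is the energy density of (1.1), one layer around $D$ is enough, and this layer serves as the overlap.

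The same notion applies to the solution operator $S$, which maps $f$ to the minimizer. Its essential domain describes how far information has to travel, whatever solver is used. The aim of this paper is to determine the size of that domain when $Sf$ is needed to accuracy $\varepsilon$ at every pixel.

Locality of solutions has been studied in several other settings. Sensitivities in smooth graph-structured optimization problems decay exponentially under uniform nondegeneracy assumptions [11, 13], but these assumptions are not available for (1.1). For the anisotropic total variation, Chatterjee and Ghoshal [4] obtained pointwise min–max formulas. For the same regularizer, Zhang [15] proved pointwise bounds that are uniform over boundary values when the regularization dominates the fluctuations of the data. The anisotropic functional is a sum over edges and decomposes over level sets. This also gives influence $O(r^{-1}\log r)$ at distance $r$ for arbitrary data (Appendix B). The isotropic discretization has no such decomposition, and the estimates of [3, 10] measure the error in energy or in Euclidean norms. We know of no earlier worst-case pointwise decay rate for either model considered here.

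Our contributions are the following.

- For the planar isotropic ROF model, the worst-case influence at distance $r$ has exact order $\alpha^{-1}(\log r)^{-3/2}$.
- For the planar Hessian model the order is $\alpha^{-1}(\log r)^{-1/2}$. For the three-dimensional isotropic ROF model it is $\alpha^{-1}$, for every $r$.
- With subdomains of bounded size, the method of [10] needs exponentially many iterations to reach pixelwise accuracy $\varepsilon$ on all planar images. For small $\varepsilon$, no fixed number of iterations suffices for the ROF model on all volumes.

The mechanism is easiest to describe in mechanical terms. Regard the difference of two solutions as a displacement, and the difference of their dual variables as a force. A pixel whose stencil sees three different displacements can act as a lever. A tree of levers turns many small, distant displacements into a large one at the root.

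For total variation, each lever loses a share of the transmitted work proportional to its force. Suppose that a planar tree spans $n\approx\log r$ scales and carries a force $Q$ on each branch. The fidelity term then costs $n/Q^2$ and the levers cost $nQ$. Keeping the first cost bounded makes the second of order $n^{3/2}$. The main difficulty is to show that no other arrangement does better. We prove this by decomposing a planar flow into noncrossing curves and weighting each curve according to the flux that separates it from the center.

Section 2 states the main theorems. Section 3 gives two estimates that hold for both regularizers. Section 4 constructs the extremal images and draws the consequences for DDMs, and Section 5 closes with open questions. The sharp upper bound for the ROF model is proved in Appendix A.

## 2 Essential domains of the solution operator

Let $d\in\{2,3\}$, and let $\Omega\subset\mathbb Z^d$ be a finite rectangular box. As in [10], set

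$$
D_i^+u(x)=u(x+e_i)-u(x),\qquad D_i^-u(x)=u(x)-u(x-e_i),
$$

where a difference is zero if it involves a pixel outside $\Omega$. Then $\nabla^+u=(D_i^+u)_i$ and $\nabla^-\nabla^+u=(D_i^-D_j^+u)_{i,j}$. Matrices carry the Frobenius norm.

We write $S_\Omega f$ for the unique minimizer of (1.1), and $B_r(o)=\{x\in\mathbb Z^d:|x-o|_\infty\le r\}$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

**Definition 2.1.** The *influence at distance $r$* is

$$
\omega(r)=\sup|S_\Omega f(o)-S_{\Omega'}g(o)|.
$$

The supremum runs over boxes $\Omega,\Omega'$, pixels $o\in\Omega\cap\Omega'$, and images $f,g$ such that $\Omega\cap B_r(o)=\Omega'\cap B_r(o)$ and $f=g$ on this set. The *essential radius* $r(\varepsilon)$ is the least $r$ with $\omega(r)\le\varepsilon$, or $\infty$ if there is none.

Thus, if a rectangular subdomain is enlarged by $r(\varepsilon)$ layers within $\Omega$ and (1.1) is solved there, the result is within $\varepsilon$ of $S_\Omega f$ on the original subdomain. Our main result determines $\omega$ for the ROF model.

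**Theorem 2.2.** *Let $d=2$ and $K=\nabla^+$. For all integers $r\ge2$,*

$$
\frac{c}{\alpha(\log r)^{3/2}}\le\omega(r)\le\frac{C}{\alpha(\log r)^{3/2}}.
$$

*In particular, $\log r(\varepsilon)$ has exact order $(\alpha\varepsilon)^{-2/3}$ as $\alpha\varepsilon\to0$.*

The answer changes with the dimension and with the order of the regularizer.

**Theorem 2.3.** *Let $r\ge2$ be an integer.*

*(a) If $d=3$ and $K=\nabla^+$, then $c/\alpha\le\omega(r)\le C/\alpha$. Hence $r(\varepsilon)=\infty$ for $\alpha\varepsilon<c$.*

*(b) If $d=2$ and $K=\nabla^-\nabla^+$, then*

$$
\frac{c}{\alpha(\log r)^{1/2}}\le\omega(r)\le\frac{C}{\alpha(\log r)^{1/2}}.
$$

**Remark 2.4.** In all three lower bounds, $\Omega=\Omega'$ is a cube of side at most $Cr$, and $\|f\|_\infty,\|g\|_\infty\le C/\alpha$. A rule that reads only the data in $B_r(o)$ returns the same value for $f$ and $g$. It therefore errs by at least half of the lower bound on one of them. So, up to a constant factor, no use of these data is more accurate in the worst case than solving (1.1) on $\Omega\cap B_r(o)$.

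## 3 Comparison of two solutions

Multiplying $u$ and $f$ by $\alpha$ reduces (1.1) to the case $\alpha=1$, which we assume in all proofs. By the subdifferential chain rule, $u=S_\Omega f$ if and only if there is a field $p$ such that, at every pixel,

$$
u+K^*p=f,\qquad |p|\le1,\qquad p\cdot Ku=|Ku|. \tag{3.1}
$$

In particular $\|u-f\|_\infty\le C$. Hence $\omega(r)\le C$, which is the upper bound in Theorem 2.3(a).

Consider two problems as in Definition 2.1, with $o=0$, and abbreviate $B_\rho(0)\cap\Omega$ to $B_\rho$. Let $(u,p)$ and $(u',p')$ satisfy (3.1) for the two problems, and put $w=u-u'$ and $q=p-p'$. Both choices of $K$ have stencils of radius one, so

$$
w+K^*q=0\ \text{ on }B_{r-2},\qquad |q|\le2. \tag{3.2}
$$

We have $p=Ku/|Ku|$ wherever $Ku\ne0$, and likewise for $p'$. Therefore, on $B_{r-1}$,

$$
q\cdot Kw=(|Ku|+|Ku'|)(1-p\cdot p')\ge\tfrac12|q|^2|Kw|. \tag{3.3}
$$

It follows that

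$$
\mathcal E(\rho)=\sum_{B_\rho}\big(w^2+q\cdot Kw\big),\qquad 0\le\rho\le r-2,
$$

is nondecreasing and is at least $w(0)^2$. The first estimate follows the classical energy method for Saint-Venant's principle [14].

**Lemma 3.1.** *If $d=2$ and $1\le\rho\le r/8$, then $\mathcal E(\rho)\le C/\log(r/\rho)$.*

*Proof.* Let $2\le R\le r-2$, and test (3.2) with $w\mathbf 1_{B_R}$. On $B_{R-1}$ we have $K(w\mathbf 1_{B_R})=Kw$. Elsewhere, $K(w\mathbf 1_{B_R})$ involves only the values of $w$ on $B_R\setminus B_{R-2}$. Thus

$$
\mathcal E(R-1)\le C\sum_{B_R\setminus B_{R-2}}|w|.
$$

Put $x_j=\mathcal E(2j)$ and take $R=2j$. The bound $|w|\le C$ gives $x_{j-1}\le Cj$. The Cauchy–Schwarz inequality gives $x_{j-1}^2\le Cj(x_j-x_{j-1})$. If $x_{j-1}>0$, then

$$
\frac1{x_{j-1}}-\frac1{x_j}\ge\frac1{Cj+x_{j-1}}\ge\frac cj.
$$

We may assume $\mathcal E(\rho)>0$. Summing over $\lceil\rho/2\rceil<j<\lfloor r/2\rfloor$ proves the claim. ∎

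The case $\rho=1$ gives the upper bound in Theorem 2.3(b). For the ROF model the exponent $1/2$ is not sharp, and Appendix A improves it.

The second estimate reduces the lower bounds to the construction of a pair $(w,q)$. This pair need not come from two solutions.

**Lemma 3.2.** *Let $w,\sigma$ be images and $q$ a field on $\Omega$ such that*

$$
q\cdot Kw=0\ \text{ at every pixel},\qquad K^*q+\sigma=0\ \text{ on a set }B,\qquad\langle\sigma,w\rangle=1.
$$

*Put $\mathcal F=\sum_\Omega|q|^2|Kw|$ and $t=1/\max\{1,\|q\|_\infty,\mathcal F\}$. Then there are images $f,g$, equal on $B$ and bounded by $C+\|\sigma\|_\infty$, such that*

$$
S_\Omega f=0,\qquad\langle\sigma,S_\Omega g\rangle\ge\frac{t}{4\|w\|_2^2}.
$$

*Proof.* Let $\nu=Kw/|Kw|$, with $\nu=0$ where $Kw=0$. Define

$$
p^\pm=\sqrt{1-t^2|q|^2/4}\;\nu\pm\frac t2q,\qquad f=K^*p^-,\qquad g=K^*p^++t\sigma.
$$

Since $q\perp\nu$, we have $|p^\pm|\le1$. Hence $S_\Omega f=0$ by (3.1); in the terminology of [9], $f$ is a pure texture. Moreover, $g-f=t(K^*q+\sigma)$ vanishes on $B$.

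Up to an additive constant, the energy for the datum $g$ is

$$
J(v)=\tfrac12\|v\|_2^2-t\langle\sigma,v\rangle+\sum_\Omega\big(|Kv|-p^+\cdot Kv\big).
$$

The last sum is always nonnegative. For $v=\lambda w$ with $\lambda\ge0$, it is at most $\lambda t^2\mathcal F/4\le\lambda t/4$. Therefore

$$
-t\langle\sigma,S_\Omega g\rangle\le J(S_\Omega g)\le J(\lambda w)\le\tfrac12\lambda^2\|w\|_2^2-\tfrac34\lambda t.
$$

The choice $\lambda=3t/(4\|w\|_2^2)$ completes the proof. ∎

## 4 Applications

All three lower bounds use one tree of lattice paths, similar to the trees used to estimate electrical resistance in [6].

Write $[x,y]$ for the pixel $(x,-y)$, where $x\in\mathbb Z^{d-1}$, and call $y$ its *row*. Thus $[x,y]+e_d=[x,y-1]$. Let

$$
n=\lceil\log_2r\rceil,\qquad Y_k=120\cdot2^k.
$$

For $0\le k<n$, *level $k$* consists of the rows $Y_k\le y<Y_{k+1}$.

Let $\Xi_k$ be the set of centers of the dyadic cubes of side $2^{-k}$ in $[0,1]^{d-1}$. The *children* of $\xi\in\Xi_k$ are the points of $\xi+2^{-k-2}\{\pm1\}^{d-1}$.

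The *lane* of $\xi$ is a lattice path through all the pixels $[\lfloor\xi y\rfloor,y]$. Between two of them, it first changes row and then takes a shortest path within the new row. Its pixels satisfy $|x-\xi y|_\infty<2$. For $y\ge Y_k$, the points $\xi y$ with $\xi\in\Xi_0\cup\dots\cup\Xi_k$ are at distance at least $60$ from each other and from the boundary of $[0,y]^{d-1}$.

The lane of $\xi\in\Xi_k$ *starts* at $[\xi Y_k,Y_k]$. If $k<n-1$, it has a *junction* at $[x_\xi,Y_{k+1}]$, where $x_\xi=\xi Y_{k+1}$. Its children start in the row of the junction, at the positions $x_\xi+60\{\pm1\}^{d-1}$. Let $o$ be the start of the lane in $\Xi_0$. All lanes stop in row $Y_n-1$, which does not meet $B_{r+1}(o)$.

We take for $\Omega$ a cube of side at most $Cr$ that contains the construction with a margin of three pixels. The boundary conditions then play no role.

Given ratios $\theta_k\in[1/4,1/2]$, define displacements $W_k$ and forces $Q_k$ by

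$$
W_0=Q_0=1,\qquad W_{k+1}=\theta_kW_k,\qquad Q_{k+1}=\frac{Q_k}{2^{d-1}\theta_k}.
$$

Then $2^{(d-1)k}W_kQ_k=1$. We choose the ratios as follows.

- For $d=2$, let $k_0=\lceil\log_4n\rceil$. Take $\theta_k=1/4$ for $k<k_0$ and $\theta_k=1/2$ otherwise. Then $Q_k=2^{\min(k,k_0)}\le2\sqrt n$.
- For $d=3$, take $\theta_k=1/3$. Then $Q_k=(3/4)^k$.

In both cases,

$$
\sum_{k<n}2^{dk}W_k^2=\sum_{k<n}2^{(2-d)k}Q_k^{-2}\le C. \tag{4.1}
$$

### 4.1 The ROF model for images and volumes

*Proof of the lower bounds in Theorems 2.2 and 2.3(a).* In level $k$, set $w[x,y]=W_k$ if

$$
x\in[0,y]^{d-1}\quad\text{and}\quad|x-\xi y|_\infty>3\ \text{ for all }\xi\in\Xi_0\cup\dots\cup\Xi_{k-1}.
$$

Set $w=0$ at all other pixels. Thus $w=W_k$ near the lane of $\xi\in\Xi_k$ in level $k$, and $w=0$ near that lane in later levels. We have $w(o)=1$, and $\|w\|_2^2\le C$ by (4.1).

Regard $q^i(z)$ as the flux from $z$ to $z+e_i$. Then $\operatorname{div}q=-K^*q$ is the net outflow. For each $k<n$ and $\xi\in\Xi_k$, send a flux $Q_k$ along the lane of $\xi$ from its start to row $Y_{k+1}-1$.

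Suppose that $k<n-1$, and write $Y=Y_{k+1}$ and $\theta=\theta_k$. We place levers at the two pixels

$$
\ell_+=[x_\xi+3e_1,Y],\qquad \ell_-=[x_\xi-4e_1,Y].
$$

The values of $w$ at $(\ell,\ \ell+e_1,\ \ell+e_d)$ are $(0,\theta W_k,W_k)$ for $\ell=\ell_+$, and $(\theta W_k,0,W_k)$ for $\ell=\ell_-$. Add to $q$ the vectors

$$
\frac{Q_k}{2\theta}(e_1-\theta e_d)\ \text{ at }\ell_+,\qquad
-\frac{Q_k}{2\theta}\big((1-\theta)e_1+\theta e_d\big)\ \text{ at }\ell_-.
$$

Both vectors are orthogonal to $\nabla^+w$. Each lever withdraws $Q_k/2$ from its pixel of value $W_k$ and $(1-\theta)Q_k/(2\theta)$ from its pixel of value $0$. It delivers the sum $Q_k/(2\theta)$ to its pixel of value $W_{k+1}$.

We balance these fluxes as follows, using shortest paths within rows.

1. In row $Y-1$, split the arriving flux $Q_k$ equally between the two pixels $\ell_\pm+e_d$.
2. In row $Y$, carry the flux delivered at $[x_\xi\pm4e_1,Y]$ in equal parts to the starts of the $2^{d-2}$ children on that side. Each child receives $Q_{k+1}$.
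3. Feed the two pixels $[x_\xi\pm3e_1,Y]$ from the junction. Feed the junction by a flux $(1-\theta)Q_k/\theta$ that comes back along the lane of $\xi$ from row $Y_n-1$.

Then $\operatorname{div}q=\delta_o$ outside row $Y_n-1$. Apart from the lever edges, every edge that carries flux joins two pixels with equal values of $w$. Hence $q\cdot\nabla^+w=0$ everywhere. Since the lanes are disjoint, $\|q\|_\infty\le C\max_kQ_k$.

It remains to bound $\mathcal F$. The stencil of a pixel on the lane of $\xi$ lies in the set $|x-\xi y|_\infty<3$. So $q$ and $\nabla^+w$ can both be nonzero only at $o$ or within a bounded distance of a junction. Near the junction of $\xi\in\Xi_k$, the pixels where this happens satisfy $|q|\le CQ_k$ and $|\nabla^+w|\le CW_k$. Consequently,

$$
\mathcal F\le C\sum_{k<n}2^{(d-1)k}W_kQ_k^2=C\sum_{k<n}Q_k\le
\begin{cases}Cn^{3/2},&d=2,\\ C,&d=3.\end{cases}
$$

Lemma 3.2 with $\sigma=\delta_o$ and $B=B_r(o)$ gives both lower bounds. ∎

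### 4.2 Hessian denoising

For $K=\nabla^-\nabla^+$, levers can be built with $\mathcal F=0$. The stencil of $K$ at $z$ is the hexagon

$$
X(z)=\{z,\ z\pm e_1,\ z\pm e_2,\ z\pm(e_1-e_2)\}.
$$

The four entries of $Kv(z)$ are linearly independent and vanish on affine functions. Hence $Kv(z)=0$ exactly when $v$ is affine on $X(z)$.

Call a nearest-neighbor connected set $Z$ of pixels a *plate*, and let $X(Z)=\bigcup_{z\in Z}X(z)$. The hexagons of neighboring pixels share three noncollinear points. Thus $Kv=0$ on $Z$ exactly when $v$ is affine on $X(Z)$. We use two facts.

- **(P1)** A function supported in $X(Z)$ and orthogonal to all affine functions equals $K^*q$ for some $q$ supported in $Z$. This follows from the preceding sentence by taking orthogonal complements.
- **(P2)** Let $\pi_z=\delta_{z+e_1}-\delta_z$ be the unit *dipole* at $z$. If a simple path joins $z$ to $z'$, then $\pi_z-\pi_{z'}=K^*q$ for some $q$ supported on the path with $|q|\le2$. This follows by summing the identity $\langle\pi_z-\pi_{z-e_i},v\rangle=D_i^-D_1^+v(z)$ along the path.

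*Proof of the lower bound in Theorem 2.3(b).* To each $\xi\in\Xi_k$ we assign a plate $Z_\xi$ that follows its lane through level $k$. If $k<n-1$, we also assign a plate $Z'_\xi$ that follows the same lane through the later levels. The first plate begins at $o$.

Near the junction of $\xi\in\Xi_k$, write $(a,b)$ for the pixel $[x_\xi+a,Y_{k+1}+b]$, and let $\xi_\pm$ be the children of $\xi$. Put $h=12$ if $\theta_k=1/4$ and $h=20$ if $\theta_k=1/2$, so that $\theta_k=h/(60-h)$. Near the junction the plates have the following shapes, where paths are specified by their corners.

- $Z_\xi$ follows its lane to $(0,0)$ and ends with the segment $|a|\le h-1$, $b=0$.
- $Z_{\xi_\pm}$ begins with the segment $h+1\le\pm a\le59$, $b=0$, and the path $(\pm40,0)$, $(\pm40,-4)$, $(\pm80,-4)$, $(\pm80,8)$. It continues along $b=8$ to the lane of $\xi_\pm$ and follows that lane from there.
- $Z'_\xi$ consists of the path $(-61,0)$, $(-64,0)$, $(-64,4)$, $(64,4)$, $(64,0)$, $(61,0)$, together with the part $b\ge4$ of the lane of $\xi$.

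Pixels of different plates are at distance at least $3$ in the maximum norm, except for four pairs at each junction. These pairs lie on either side of the pixels $(\pm h,0)$ and $(\pm60,0)$, which we call *pins*. Hence the sets $X(Z)$ of different plates meet only at pins.

Set

$$
w[x,y]=(-1)^kW_k(x-\xi y)\quad\text{on }X(Z_\xi),\ \xi\in\Xi_k,
$$

and $w=0$ elsewhere. On the row $b=0$, the formula for the parent is $(-1)^kW_ka$, and those for the children are $(-1)^{k+1}\theta_kW_k(a\mp60)$. They agree at $a=\pm h$, and the latter vanish at $a=\pm60$. So $w$ is well defined and vanishes on each $X(Z'_\xi)$. In particular, $Kw=0$ on every plate.

For $\xi\in\Xi_k$, the set $X(Z_\xi)$ has at most $C2^k$ pixels, and $|w|\le CW_k$ on it. By (4.1), $\|w\|_2^2\le C$.

We now move the dipole $\pi_o$ to the last row, modulo functions $K^*q$ with $q$ supported on the plates. Along the lanes this is done by (P2). At a junction, write $\delta_a=\delta_{(a,0)}$. By (P1) on $Z_\xi$, the dipole $2h\,\pi_{(0,0)}$ can be replaced by

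$$
\delta_h-\delta_{-h}=(\delta_h-\delta_{60})+(\delta_{60}-\delta_{-60})+(\delta_{-60}-\delta_{-h}).
$$

By (P1) again, the three terms can be replaced by dipoles of strengths $h-60$, $120$ and $h-60$ on $Z_{\xi_+}$, $Z'_\xi$ and $Z_{\xi_-}$, respectively.

Thus an arriving dipole of strength $(-1)^kQ_k$ yields one of strength $(-1)^{k+1}Q_{k+1}$ on each child. It also yields one of absolute strength at most $5Q_k$ on $Z'_\xi$, which we carry directly to the last row. Property (P1) is applied only to bounded pieces of finitely many shapes, so the fields used at this junction are bounded by $CQ_k$.

We obtain a field $q$, supported on the plates, such that $\|q\|_\infty\le C\sqrt n$ and $K^*q+\pi_o=0$ outside row $Y_n-1$. Since $Kw=0$ on the plates, $\mathcal F=0$. Also $\langle\pi_o,w\rangle=1$. Lemma 3.2 with $\sigma=\pi_o$ and $B=B_{r+1}(o)$ gives

$$
S_\Omega f=0,\qquad S_\Omega g(o+e_1)-S_\Omega g(o)\ge c/\sqrt n.
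$$

One of the two pixels $o$ and $o+e_1$ realizes the lower bound. ∎

### 4.3 Domain decomposition methods

We recall Algorithm 1 of [10]. Partition $\Omega$ into boxes $\Omega_s$. Let $E_s$ be the part of (1.1) summed over $\Omega_s$, and let $\widetilde\Omega_s$ be the essential domain of the energy density on $\Omega_s$. Each subdomain holds functions $\tilde u_s$ and $\lambda_s$ on $\widetilde\Omega_s$. The operator $P$ replaces the copies of each pixel by their average. Given $\eta>0$ and zero initial values, one iterates

$$
\begin{aligned}
\tilde u_s^{(j+1)}&=\operatorname*{arg\,min}_{v}\Big\{E_s(v)+\frac\eta2\big\|v-(P\tilde u^{(j)})_s+\lambda_s^{(j)}/\eta\big\|_2^2\Big\},\\
\lambda^{(j+1)}&=\lambda^{(j)}+\eta(I-P)\tilde u^{(j+1)}.
\end{aligned}
$$

Let $\psi(r)$ denote $(\log r)^{-3/2}$, $1$ or $(\log r)^{-1/2}$ in the settings of Theorems 2.2, 2.3(a) and 2.3(b), respectively.

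**Corollary 4.1.** *Let $N,H\ge1$ be integers, and put $r=N(H+1)$. There are a cube $\Omega$ of side at most $Cr$ and two images bounded by $C/\alpha$ with the following property. For every $\eta>0$ and every partition into boxes with sides at most $H$, one of the two images, say $f$, satisfies*

$$
\|P\tilde u^{(N)}-S_\Omega f\|_\infty\ge c\,\psi(r)/\alpha.
$$

*Proof.* Each $\widetilde\Omega_s$ has diameter at most $H+1$ in the maximum norm. By induction, all values stored at a pixel after $j$ iterations depend only on the data within distance $j(H+1)$. Now apply Remark 2.4. ∎

For the planar ROF model, pixelwise accuracy $\varepsilon$ on images of every size therefore requires

$$
N\ge\frac{\exp\big(c(\alpha\varepsilon)^{-2/3}\big)}{H+1}.
$$

The proof uses only the finite speed at which information spreads. It applies equally to other methods with this property, such as the primal-dual algorithm [2] with prescribed step sizes. It does not conflict with convergence on each fixed image.

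**Remark 4.2.** In two dimensions, the slow decay concerns few pixels. By Lemma 3.1, for $r\ge8$ the squared differences between the two solutions sum to at most $C/\alpha^2$ over $B_{r/8}(o)$. So at most $C/(\alpha\varepsilon)^2$ of these pixels differ by more than $\varepsilon$. An averaged measure such as the peak signal-to-noise ratio hardly registers the effect.

## 5 Conclusion

We determined the worst-case influence of distant data, up to constant factors, for the isotropic ROF model in two and three dimensions and for the planar Hessian model. The anisotropic and isotropic total variations have the same stencil, so their energy densities have the same essential domains. Nevertheless, in the plane, the essential radius of the solution operator is at most nearly linear in $1/\varepsilon$ for the former and exponential in $\varepsilon^{-2/3}$ for the latter.

The extremal images are designed textures, and we did not optimize the constants. The lower bounds say nothing about typical photographs. We also do not know whether the exponent $3/2$ persists for color images, since the proof in Appendix A treats a single scalar flow. Finally, Corollary 4.1 does not cover methods with a coarse space, and it would be useful to know whether such methods can avoid the bound.

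## Appendix A. Proof of the upper bound in Theorem 2.2

Let $d=2$, $K=\nabla^+$ and $\alpha=1$, and let $w$, $q$ and $\mathcal E$ be as in (3.2)–(3.3). Components of $p$ and $p'$ that point out of the domain can be set to zero without affecting (3.1). Then $q$ is a flow on the edges of the grid, and $\operatorname{div}q=w$ on $B_{r-2}$.

For $2^k\le r-2$, define

$$
\mathcal E_k=\mathcal E(2^k),\qquad
\Delta_k=\mathcal E_k-\mathcal E_{k-1},\qquad
\bar\Delta_k=\sum_{j=0}^k2^{-(k-j)/4}\Delta_j,
$$

where $\mathcal E_{-1}=0$. The argument of Lemma 3.1 bounds the interior energy by the square root of the energy in one dyadic shell. The next lemma raises the power from $1/2$ to $3/4$.

**Lemma A.1.** *Let $k\ge2$, $2^k\le r-2$ and $1\le m\le k$. If $\bar\Delta_k\le4^{-m}$, then $\mathcal E_{k-m}\le C\,2^{-3m/2}$.*

*Proof.* Let $\partial_R$ be the set of edges that join $B_R$ to $B_{R+1}\setminus B_R$. For an edge $e$, let $w_e^*$ be the larger value of $|w|$ at its two endpoints. By averaging, there is an integer $R$ with $2^{k-1}<R<2^k$ and

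$$
\|w^*\|_{\ell^2(\partial_R)}\le C2^{-k/2}\Delta_k^{1/2}\le C2^{-k/2-m}. \tag{A.1}
$$

We shall replace $q$ by a flow $\tilde q$ that is small on $\partial_R$ and almost satisfies the same energy identity.

*Step 1: noncrossing strands.* Fix a small $\tau>0$. Round each $q_e$ toward zero to a multiple $q_e^\tau$ of $\tau$. Below, constants in $O(\tau)$ may depend on $r$, $w$ and $q$.

We draw $q^\tau$ in the square $\Sigma=[-R-\frac12,R+\frac12]^2$. Place a disc of radius $1/4$ at each pixel of $B_R$. Draw each edge $e$ with an endpoint in $B_R$ as $|q^\tau_e|/\tau$ parallel segments within distance $1/10$ of $e$, oriented along the flow. The segments run between two discs, or between a disc and $\partial\Sigma$.

In each disc, repeatedly join an incoming and an outgoing segment that are cyclically adjacent among those not yet joined. These joins can be drawn without crossings. At the pixel $x$, exactly $|\operatorname{div}q^\tau(x)|/\tau$ segments remain unjoined, all incoming or all outgoing.

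The result is a finite family of disjoint simple oriented curves, some possibly closed, which we call *strands*. A strand with both ends on $\partial\Sigma$ is a *crosscut*. Each crosscut divides $\Sigma$ into two components.

*Step 2: weights.* Put $j_0=k-m$. The *generation* $j(\gamma)$ of a strand $\gamma$ is the least $j\ge j_0$ such that $\gamma$ touches the disc of a pixel in $B_{2^j}$. Strands of generation $j_0$ are called *central*. They are exactly the strands that meet the square

$$
\Sigma_0=[-2^{j_0}-\tfrac14,\ 2^{j_0}+\tfrac14]^2.
$$

Define

$$
\mu_j=2^{-m/2+(k-j)/4},\qquad
\chi(\gamma)=\Big(1-\sum_{\gamma'}\frac{\tau}{\mu_{j(\gamma')}}\Big)_+.
$$

The sum runs over the noncentral crosscuts $\gamma'\ne\gamma$ that separate $\gamma$ from $\Sigma_0$. Central strands have weight $\chi=1$.

Let $\tilde q$ be the flow in which each strand $\gamma$ carries $\tau\chi(\gamma)$. Since the weight is constant along a strand,

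$$
\operatorname{div}\tilde q=\bar\chi\operatorname{div}q^\tau=\bar\chi w+O(\tau)\quad\text{on }B_R, \tag{A.2}
$$

for some function $\bar\chi$ with values in $[0,1]$. On $B_{2^{j_0}}$ we have $\tilde q=q^\tau$, and we may take $\bar\chi=1$.

*Step 3: the cost of weighting.* Let $j>j_0$ and $x\in B_R\cap(B_{2^j}\setminus B_{2^{j-1}})$. The edges from $x$ to $x+e_1$ and to $x+e_2$ are consecutive around $x$. Hence an arc of the circle of radius $1/3$ about $x$ crosses the segments of these two edges and nothing else.

Consider two strands that meet this arc. A crosscut that misses the arc separates both of them from $\Sigma_0$ or neither. At most $\sqrt2|q(x)|/\tau$ crosscuts meet the arc, and each has generation at most $j$. Since $\mu_j$ decreases in $j$, the two weights differ by at most $\sqrt2|q(x)|/\mu_j$.

So there is $\chi_x\in[0,1]$ with

$$
|\tilde q(x)-\chi_xq^\tau(x)|\le\sqrt2\,|q(x)|^2/\mu_j.
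$$

This error is quadratic in $q$, so (3.3) controls it:

$$
\tilde q(x)\cdot\nabla^+w(x)\ge-\frac3{\mu_j}\,q(x)\cdot\nabla^+w(x)-O(\tau). \tag{A.3}
$$

Summation by parts gives

$$
\sum_{B_R}\big(w\operatorname{div}\tilde q+\tilde q\cdot\nabla^+w\big)\le\sum_{e\in\partial_R}|\tilde q_e|\,w_e^*.
$$

Also $\sum_{j_0<j\le k}\Delta_j/\mu_j\le2^{m/2}\bar\Delta_k\le2^{-3m/2}$. Using (A.1)–(A.3), we obtain

$$
\mathcal E_{k-m}\le3\cdot2^{-3m/2}+C2^{-k/2-m}\|\tilde q\|_{\ell^2(\partial_R)}+O(\tau). \tag{A.4}
$$

*Step 4: few crosscuts on an edge have positive weight.* Let $j_0<j\le k$ and $\tau\le\mu_k$. We claim that every edge carries at most $4\mu_j/\tau$ segments that belong to crosscuts of generation $j$ and positive weight.

Take a short transversal $T$ across the segments of the edge. Consecutive crossings of $T$ by one crosscut must have opposite directions, whereas all segments of the edge have the same direction. So each crosscut meets $T$ at most once. If a noncentral crosscut meets $T$, exactly one endpoint of $T$ lies on the same side of it as $\Sigma_0$.

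Sort the crosscuts of generation $j$ that meet $T$ into two classes according to this endpoint. Order each class along $T$, starting from its endpoint. The $i$th member is separated from $\Sigma_0$ by the preceding $i-1$ members. Its weight is therefore zero unless $(i-1)\tau<\mu_j$. This leaves at most $2(\mu_j/\tau+1)\le4\mu_j/\tau$ crosscuts, as claimed.

*Step 5: the flux on the boundary.* Split $\tilde q$ on $\partial_R$ according to the type of strand. For each part we use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$.

(i) *Central crosscuts.* Each uses an edge of $\partial_{2^{j_0}}$, so there are at most $C2^{j_0}/\tau$ of them. Each has two ends on $\partial\Sigma$. Their part has $\ell^1$ norm at most $C2^{k-m}$ and $\ell^\infty$ norm at most $2$.

(ii) *Crosscuts of generation $j>j_0$.* Each uses one of the at most $C2^j$ edges of $\partial_{\min(2^j,R)}$. By Step 4, their part has $\ell^1$ norm at most $C2^j\mu_j$ and $\ell^\infty$ norm at most $4\mu_j$. Its $\ell^2$ norm is thus at most

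$$
C2^{j/2}\mu_j=C2^{(k-m)/2}\,2^{-(k-j)/4}.
$$

(iii) *Strands with one end on $\partial\Sigma$ and the other at a disc.* There are at most $\sum_{B_R}|\operatorname{div}q^\tau|/\tau$ of them. Their part has $\ell^\infty$ norm at most $2$. Up to $O(\tau)$, its $\ell^1$ norm is at most

$$
\sum_{B_R}|w|\le C\sum_{j\le k}2^j\Delta_j^{1/2}\le C2^k\bar\Delta_k^{1/2}\le C2^{k-m}.
$$

Adding these bounds gives $\|\tilde q\|_{\ell^2(\partial_R)}\le C2^{(k-m)/2}$ for small $\tau$. Insert this in (A.4) and let $\tau\to0$. ∎

*Proof of the upper bound in Theorem 2.2.* Since $\omega\le C$, we may assume $r\ge16$. Let $n_0=\lfloor\log_2r\rfloor-3$. By Lemma 3.1, $\mathcal E_{n_0}\le C_0$ for an absolute constant $C_0\ge1$. We take $C_0$ at least as large as the constant in Lemma A.1. Summing a geometric series gives

$$
\sum_{k\le n}\bar\Delta_k\le7\,\mathcal E_n\qquad(0\le n\le n_0). \tag{A.5}
$$

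For $m\ge1$, define

$$
L_m=\lceil20C_02^{m/2}\rceil,\qquad n_m=n_{m-1}-L_m-m.
$$

We show by induction that $\mathcal E_{n_m}\le C_02^{-3m/2}$ whenever $n_m\ge0$. This holds for $m=0$. Suppose that it holds for $m-1$ and that $n_m\ge0$. By (A.5), some $k$ with $n_{m-1}-L_m<k\le n_{m-1}$ satisfies

$$
\bar\Delta_k\le\frac{7C_02^{-3(m-1)/2}}{L_m}\le4^{-m}.
$$

Since $k-m>n_m\ge0$, Lemma A.1 applies and gives $\mathcal E_{n_m}\le\mathcal E_{k-m}\le C_02^{-3m/2}$.

Let $m$ be the last index with $n_m\ge0$. Then

$$
n_0<\sum_{i=1}^{m+1}(L_i+i)\le C2^{m/2}.
$$

Therefore $w(0)^2\le\mathcal E_{n_m}\le Cn_0^{-3}\le C(\log r)^{-3}$. ∎

## Appendix B. Comparison with the anisotropic total variation

Replace the regularizer in (1.1) by $\sum_x\sum_i|D_i^+u(x)|$. The following bound is included for contrast. Its proof is a growth argument for level sets, of the kind used for disagreement sets in [5].

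**Proposition B.1.** *For this model, with $d\in\{2,3\}$ and $r\ge2$, we have $\omega(r)\le C\log r/(\alpha r)$.*

*Proof.* Take $\alpha=1$. The optimality conditions now hold edge by edge. Thus $\operatorname{div}q=w$ on $B_{r-2}$, $|q^i|\le2$, and $q^iD_i^+w\ge0$ for each $i$.

We may assume $t=w(0)>0$. Let $A=\{w\ge t\}$ and $N_\rho=|A\cap B_\rho|$. No flux leaves $A$, because $w$ strictly decreases along every edge leaving $A$. Each pixel of $B_{\rho+1}\setminus B_\rho$ has at most one neighbor in $B_\rho$. Hence, for $\rho\le r-2$,

$$
tN_\rho\le\sum_{A\cap B_\rho}\operatorname{div}q\le2(N_{\rho+1}-N_\rho).
$$

It follows that $(1+t/2)^{r-1}\le(2r)^d$. Since $t\le C$, this proves the claim. ∎

In the isotropic model only the sum $\sum_iq^iD_i^+w$ has a sign. The levers of Section 4.1 are pixels at which two terms of this sum cancel.
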